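# The Probe Complexity of Learned Indexes on Log-Concave Data: Linear Models and Iterated Kolmogorov Widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds on the query time of learned indexes usually fix a model class, fix the local search, and draw the keys independently. We lift all three restrictions. An index may store any $S$ bits about a sorted array of $n$ keys and may compute freely, and we count only its probes into the array. We assume that the array has a known log-concave joint law with equal expected gaps, and that queries are uniform. This covers i.i.d. keys from a known continuous distribution with matched queries, as well as strongly dependent keys.

We first show that linear models can replace arbitrary ones at the cost of one round of probes. A single index made of linear predictors, designed from the covariance matrix alone, answers in $t+1$ rounds almost every query that any $S$-bit index answers in $t$ rounds of $B$ probes. It uses $\mathrm{poly}(tB)$ probes per round and stores $O(StB\log(2n/S))$ numbers.

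We then show that every index needs, up to constants and a factor $\log(2n/S)$ in space, as many probes as it takes iterations of a Kolmogorov width function to reduce $n/S$ to $1$. Piecewise linear interpolation matches this bound for stationary gaps with a regular spectral density. Depending on the spectrum, the optimal cost ranges from $\Theta(1)$ and $\Theta(\log^*(n/S))$ to $\Theta(\log(n/S)/\log\log(n/S))$.

## 1 Introduction

Point and range queries on an ordered attribute reduce to locating a value in a sorted array. A learned index [13] predicts the position with a model and corrects the prediction by a search. Although any model could be used, successful designs mostly rely on linear ones.

Croquevielle, Sokolovskii and Heinis [6] proposed to study the limits of this approach through approximation theory, and in particular through Kolmogorov widths. Their bounds concern a model with $K$ pieces from a prescribed class, followed by linear, exponential or binary search. These searches use a probed key only for a comparison. An index can also use the value of the key to refit its model, and then no single approximation error determines its cost. Wider classes of indexes and dependent data are both listed as open directions in [6].

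This leaves two questions. Can a different kind of model or search do fundamentally better than linear models? Do widths constrain an index whose form is unrestricted? We address both in the probe model, for uniform queries on log-concave data with equal expected gaps.

Section 2 reviews earlier work and summarizes the results, and Section 3 fixes the setting. Section 4 reduces arbitrary indexes to linear ones. Section 5 derives bounds in terms of widths, and Section 6 evaluates them for stationary gaps. Section 7 concludes. Technical proofs are in the appendices.

## 2 Related Work and Contributions

Yao and Yao [20] proved that searching i.i.d. uniform keys without an index takes $\log\log n\pm O(1)$ expected probes. With linear space and suitable densities, learned indexes achieve expected time $O(\log\log n)$ [21] and $O(1)$ [7]. The latter bound allows dependent keys, as does the structure of Demaine, Jones and Pătraşcu [8]. Piecewise linear indexes on i.i.d. gaps are analyzed in [9, 4].

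On the lower bound side, the results of [6, 2] assume a particular index architecture, and those of [22] concern model size and prediction error. Cell-probe bounds for predecessor search [17] allow any data structure, but use specially constructed inputs. We know of no earlier bound for arbitrary indexes that applies to every member of a broad family of data laws.

Our results are as follows, under the assumptions of Section 3.

1. **Linear models lose at most one round** (Theorem 2). The price is polynomially more probes per round and a factor $O(tB\log(2n/S))$ in stored numbers over stored bits. Neither independence nor stationarity is assumed.
2. **Iterated widths bound every index** (Theorem 10). Let $\sigma(m)$ be the least error with which one linear parameter per $m$ keys can predict a set of keys. Let $\rho(m)$ be the error of interpolating every $m$-th key. Writing a star for the number of iterations needed to reach $1$, the optimal expected number of probes with $S=n/m$ bits satisfies
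$$c\,\sigma^*(m/\log 2m)-C\;\le\;T(S)\;\le\;C\rho^*(m)+C .$$
3. **The bounds meet for regular stationary gaps** (Theorem 12), up to the factor $\log 2m$ in space. For the examples in Table 1 that factor is immaterial, and the trade-off is determined up to constants.

The proofs borrow several known ideas. Stored bits are removed by running many queries on one input, as in [1, 5]. Lemma 7 uses a maximum-volume basis, or barycentric spanner [3]. The upper bound in Theorem 10 is interpolation search on shrinking grids, as in [18, 4]. Lemma 4 is a log-concave counterpart of the classical fact that adaption does not help under Gaussian measures [19]. A closely related argument for convex bodies is given by Krieg, Novak and Ullrich [14]. Our version rests on the slicing theorem of Klartag and Lehec [12]. The main new step is Proposition 8, which compares an arbitrary search with a linear one round by round.

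## 3 Preliminaries

Logarithms are binary. The letters $c,C$ denote positive absolute constants unless stated otherwise.

### 3.1 Data as a Log-Concave Process

The keys are $X_1\le\dots\le X_n$. We put $X_0=0\le X_1$ and write $G_r=X_{r+1}-X_r$ for the gaps. We call $X=(X_1,\dots,X_n)$ a *log-concave attribute* if $\mathbb E X_r=r$ for all $r$ and $X$ has a log-concave density on some affine subspace. This is our standing assumption.

The query $q$ is uniform on $[0,n+1]$ and independent of $X$. Its rank is $R=\#\{i\ge1:X_i\le q\}$.

For i.i.d. keys and a query drawn from a continuous CDF $F$, the map $x\mapsto(n+1)F(x)$ produces this setting, since the sorted keys become uniform on a simplex. Other examples are independent log-concave gaps of mean one, and the uniform law on any convex body of sorted arrays with centroid $(1,\dots,n)$. Section 6 gives examples with long memory.

Log-concavity is preserved by affine maps, by weak limits, and by conditioning on the values of linear forms. A law is *isotropic* if it has mean zero and identity covariance.

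**Fact 1.** There is an absolute constant $L\ge1$ such that every isotropic log-concave density $f$ on $\mathbb R^d$ satisfies:

- (a) $f\le L^d$ everywhere. This is the slicing theorem [12], combined with $\sup f\le e^df(0)$ [10].
- (b) $f(x)\ge L^{-d}$ for $|x|\le1/9$ [15, Theorem 5.14].
- (c) $f(x)\le(Cd)^de^{-|x|}$. This is standard, and Appendix B recalls the proof.

A real log-concave variable $Y$ satisfies $\mathbb P(Y\ge\mathbb EY)\ge1/e$ [15]. If $Y\ge0$, its standard deviation is at most $\mathbb EY$ [11].

For a linear form $Y$ in the keys, $\|Y\|_\nu$ denotes its standard deviation under a law $\nu$, and $\mathrm{dist}_\nu$ is the associated distance. Modulo forms of norm zero, this is a Euclidean space. We omit the subscript when $\nu$ is the law of $X$. Fact 1 gives
$$\|X_r-X_{r'}\|\le|r-r'|,\qquad \mathbb E\,G_r^2\le2. \tag{1}$$

### 3.2 Computational Model

An *$(S,t,B)$-index* stores an arbitrary function $a(X)\in\{0,1\}^S$. Its randomized query algorithm reads $q$ and $a(X)$ for free. It then makes $t$ adaptive rounds of at most $B$ probes and outputs a guess for $R$. A probe returns the exact value of one key, so reading a block of $B$ keys is a special case of a round. All maps are measurable and may depend on the law of $X$. We assume $1\le S\le n$.

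We write $T(S)$ for the infimum of the expected number of probes over all $S$-bit indexes that are always correct. A lower bound on $T(S)$ applies to the running time of any index whose models and routing data fit in $S$ bits.

### 3.3 Linear Index Structures

A *linear index* stores real numbers, each a fixed affine function of $X$. It routes queries through a fixed forest whose nodes are intervals of ranks. Each node probes a fixed list of keys. The query passes to a child if $q$ is within a fixed tolerance of a fixed affine function of these keys and the stored numbers.

A query may pass to several children, and all nodes reached at one depth probe in the same round. The index answers once the probed keys certify the rank. It gives up if this does not happen within its budget, so it is never wrong.

Here "fixed" means chosen before $X$ is drawn. Like the program of a general index, the fixed data are not charged as space.

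## 4 General Framework for Lower Bounds

**Theorem 2 (Simulation by linear models).** Let $X$ be a log-concave attribute, let $t,B\ge1$, and let $0<\varepsilon<1$. There is a linear index, depending only on $S,t,B,\varepsilon$ and the covariance matrix of $X$, with the following properties.

- It stores $O\big(\varepsilon^{-2}StB\log\frac{2n}{\varepsilon S}\big)$ numbers, each rounded to $O(\log(2ntB/\varepsilon))$ bits.
- It makes $t+1$ rounds of $(2tB/\varepsilon)^{O(1)}$ probes.
- For every $(S,t,B)$-index $I$, the probability over $X$, the uniform query and the coins of $I$ that $I$ is correct while the linear index gives up is at most $\varepsilon$.

The proof has three ingredients.

(a) Regression on sampled keys defines nested partitions of the ranks, and a linear index can descend one level per round.

(b) Probes into a log-concave array leave most of the variance intact, apart from a few directions. For each round, these directions are known before the round is answered.

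(c) Random samples predict almost every key nearly as well as any few directions fixed in advance. By (b), an arbitrary search therefore rarely overtakes the partitions.

### 4.1 From Subspaces to Linear Indexes

Halve $\{0,\dots,n-1\}$ recursively, as evenly as possible, down to singletons. Call the resulting intervals *windows*. A window is at most three times as large as either of its halves.

A *design* $\Delta$ with parameters $K,N,t$ consists of a space $W$ of linear forms with $\dim W\le K$, nested partitions $\mathcal P_{-1},\mathcal P_0,\dots,\mathcal P_t$ into windows, and lists of samples. The partition $\mathcal P_{-1}$ consists of the root, which has no samples. For $0\le s<t$, each $J\in\mathcal P_s$ has $N$ *samples* $r_1,\dots,r_N\in J$.

The partitions are determined by $W$ and the samples, as follows. For $r\in J\in\mathcal P_{s-1}$, put
$$\tau_s(r)=\mathrm{dist}\Big(X_r,\;W+\Big\{\sum_i\alpha_iX_{r_i}:|\alpha_i|\le n+1\Big\}\Big),$$
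where the $r_i$ are the samples of $J$. The bound on the coefficients serves only to control rounding. The partition $\mathcal P_s$ divides $J$ into the maximal windows $J'\subseteq J$ such that $|J'|\le\max\{1,\tau_s(r)\}$ for all $r\in J'$.

Let $J_s(r)$ be the window of $\mathcal P_s$ containing $r$. Then
$$|J_s(r)|\le\max\{1,\tau_s(r)\},\qquad\text{and}\qquad \tau_s(r)\le6|J_s(r)|\ \text{ unless }J_s(r)=J_{s-1}(r). \tag{2}$$
For the second claim, the next larger window contains some $r'$ with $\tau_s(r')<3|J_s(r)|$, and $\tau_s$ is $1$-Lipschitz on $J$ by (1).

The design *resolves* $r$ if $|J_t(r)|\le N$.

**Proposition 3.** For every design and every $0<\delta<1$, there is a linear index that stores at most $K$ numbers of $O(\log(2nN/\delta))$ bits and makes $t+1$ rounds of $O(Nt^2/\delta^2)$ probes. The probability that the design resolves $R$ and the index gives up is at most $\delta$. The index depends only on the design, $\delta$ and the covariance matrix.

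The proof is in Appendix A.

### 4.2 Controlling the Randomness: What Probes Reveal

The following four lemmas are proved in Appendix B. A *posterior* is the conditional law of the keys given the answers so far. It is again log-concave.

Put $c_0=(eL^2\sqrt{2\pi e})^{-1}$. A space $W$ of linear forms is a *defect space* of $\nu'$ relative to $\nu$ if $\|Y\|_{\nu'}\ge c_0\,\mathrm{dist}_\nu(Y,W)$ for all $Y$. For every space $V$, it then follows that
$$\mathrm{dist}_{\nu'}(Y,V)\ge c_0\,\mathrm{dist}_\nu(Y,V+W). \tag{3}$$

**Lemma 4 (Many probes).** Let $\nu$ be a log-concave law on $\mathbb R^n$, and let $0<\delta,\varepsilon<1$. Consider a deterministic algorithm making at most $D$ adaptive probes into $X\sim\nu$. Call a run *$k$-good* if every posterior along it has a defect space of dimension at most $k$ relative to $\nu$.

(a) For $k=C(D\log2D+\log\frac1\delta)$, the run is $k$-good with probability at least $1-\delta$.

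(b) There is a set $\mathcal X$ with $\nu(\mathcal X)\ge1-\varepsilon$, depending only on $\nu$ and $\varepsilon$, with the following property. For $k=C\big(D\log(2+\frac n{\varepsilon D})+\log\frac1\delta\big)$, the probability that $X\in\mathcal X$ and the run is not $k$-good is at most $\delta$.

The defect space in Lemma 4 depends on the answers. For a single round we can avoid this, at the cost of a worse factor.

**Lemma 5 (One round).** Let $\nu$ be log-concave, let $V$ be spanned by at most $B$ fixed linear forms, and let $\nu'$ be the posterior given their values. With probability at least $1-\delta$, all linear forms $Y$ satisfy $\|Y\|_{\nu'}\ge(c\delta/B)\,\mathrm{dist}_\nu(Y,V)$.

**Lemma 6 (Spreading).** Let $Y$ be a real log-concave variable with standard deviation at least $h>0$. For all $y\in\mathbb R$ and $A>0$,
$$\mathbb P(|Y-y|\le A)\le\frac{4eA}{h}\,\mathbb P(|Y-y|\le A+h).$$

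**Lemma 7 (Sampling).** Let $(x_r)_{r\in J}$ be Euclidean vectors of norm at most $n$, and let $V$ be a subspace of dimension at most $k$. Draw $r_0,\dots,r_N$ independently and uniformly from $J$. With probability at least $1-k/N$, there are coefficients $|\alpha_i|\le n+1$ such that
$$\Big\|x_{r_0}-\sum_{i=1}^N\alpha_ix_{r_i}\Big\|\le(k+1)\big(1+\mathrm{dist}(x_{r_0},V)\big).$$

### 4.3 From Arbitrary Searches to Designs

For the rest of Section 4, put $A=1/\varepsilon$ and $N=\lceil(2tB/\varepsilon)^{C_1}\rceil$, where $C_1$ is a sufficiently large absolute constant.

**Proposition 8.** Let $\nu$ be a log-concave law on sorted arrays with a defect space $W$ relative to the law of the attribute. Build a design $\Delta$ on $W$ by drawing all samples independently and uniformly from their windows. Independently of $\Delta$, run any algorithm with $t$ rounds of $B$ probes and no stored bits on $X\sim\nu$ and a uniform query. Then
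$$\mathbb P\big(\text{the output is }R,\ \ R<n,\ \ G_R\le A,\ \ \Delta\text{ does not resolve }R\big)\le3\varepsilon .$$

In this proposition, distances without a subscript, including those that define $\Delta$, still refer to the original law of the attribute.

*Proof.* **Step 1: Subspaces known one round early.** Let $\nu_s$ be the posterior after $s$ rounds, given $q$ and the coins. Let $W_s$ be a defect space of $\nu_s$ relative to $\nu$, of the dimension allowed by Lemma 4(a) with $D=tB$ and $\delta=\varepsilon$. If there is none, put $W_s=0$. Define $V_0=0$ and
$$V_s=W_{s-1}+\mathrm{span}\{\text{keys probed in round }s\},\qquad1\le s\le t.$$
The space $V_s$ is determined before round $s$ is answered. Its dimension is at most an integer $k=O(tB\log(2tB)+\log\frac1\varepsilon)$.

Let $\eta=c\varepsilon/(tB)$, and let $\Omega_s$ be the event that
$$\|Y\|_{\nu_s}\ge\eta\,\mathrm{dist}(Y,W+V_s)\quad\text{for all }Y. \tag{4}$$
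The event $\Omega_0$ always holds. For $s\ge1$, apply Lemma 5 to $\nu_{s-1}$ with $\delta=\varepsilon/t$, and then apply (3) twice. Together with Lemma 4(a), this shows that all the $\Omega_s$ hold with probability at least $1-2\varepsilon$.

**Step 2: Ranks at which the search is ahead.** Define $E_0=\emptyset$, $E_{t+1}=\{\text{the output}\}$, and
$$E_s=\big\{r:\tau_s(r)>(k+1)\big(1+\mathrm{dist}(X_r,W+V_s)\big)\big\},\qquad1\le s\le t.$$
If the output is $R$, then $R\in E_{s+1}\setminus E_s$ for some $0\le s\le t$. Let $p_s$ be the probability that this holds for a given $s$, that $\Omega_s$ holds, that $R<n$ is unresolved, and that $G_R\le A$. It suffices to prove $\sum_sp_s\le\varepsilon$.

Condition on $q$, the coins, $\Delta$, and the answers of the first $s$ rounds. This fixes $E_s$, $E_{s+1}$ and whether $\Omega_s$ holds. The conditional law of $X$ is $\nu_s$.

Suppose that $\Omega_s$ holds, let $r\notin E_s$ be unresolved, and put $J=J_s(r)$. By (2), $\tau_s(r)\ge|J|>N$. Since $N\ge4k$, we get $\mathrm{dist}(X_r,W+V_s)\ge|J|/(4k)$. This is also true for $s=0$, where the distance equals $\tau_0(r)$. By (4), $\|X_r\|_{\nu_s}\ge\eta|J|/(4k)$. As $A\le N$, Lemma 6 gives
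$$\nu_s(R=r,\ G_r\le A)\le\nu_s(|X_r-q|\le A)\le\frac{16eAk}{\eta|J|}\,\nu_s\big(|X_r-q|\le2|J|\big).$$

Call a window $J=\{a,\dots,b\}$ *near* if $q$ is within $2|J|$ of $[X_a,X_b]$. Summing over the unresolved $r\in E_{s+1}\setminus E_s$ and taking expectations yields
$$p_s\le\frac{16eAk}{\eta}\;\mathbb E\sum_{J\in\mathcal P_s,\ |J|>N}\frac{|E_{s+1}\cap J|}{|J|}\,\mathbf 1\{J\text{ is near}\}. \tag{5}$$

**Step 3: Averaging over the samples.** If $s=t$, the fraction in (5) is at most $1/N$. If $s<t$, condition instead on $X$, $q$, the coins, and the samples of all levels before $s$. This fixes $\mathcal P_s$, $V_{s+1}$ and the near windows, while the samples of level $s$ remain fresh. Apply Lemma 7 in the quotient by $W$. It bounds the conditional expectation of the fraction by $k/N$.

**Step 4: Averaging over the query.** Fix $X$ and $\mathcal P_s$. The intervals $[X_a,X_b]$ have disjoint interiors, so the expected number of near windows is at most $1+\sum_J4|J|/(n+1)\le5$. Hence
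$$\sum_{s=0}^tp_s\le(t+1)\frac{80eAk^2}{\eta N}\le\varepsilon$$
by the choice of $N$. ∎

### 4.4 Accounting for the Stored Bits

Let $K$ be the dimension given by Lemma 4(b) for $D=S(tB+2)$ and $\delta=\varepsilon^S$. Thus $K=O\big(StB\log\frac{2n}{\varepsilon S}\big)$.

**Proposition 9.** There is a family of at most $\varepsilon^{-2}$ designs with parameters $K,N,t$, each resolving more than $\varepsilon^2n$ ranks, with the following property. For every $(S,t,B)$-index, the probability that it is correct, $R<n$, and no design in the family resolves $R$ is at most $13\varepsilon$. The family depends on the law of $X$ only through its covariance matrix.

*Proof.* Start with the empty family. As long as some design resolves more than $\varepsilon^2n$ new ranks, add it. Let $\mathcal G$ be the final set of resolved ranks.

Fix a string $a\in\{0,1\}^S$, and run the query algorithm with $a$ in place of $a(X)$. Say that the run *wins* if its output $r$ satisfies $r<n$, $r\notin\mathcal G$ and $X_r\le q<X_{r+1}\le X_r+A$. Two further probes decide whether it wins.

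Suppose that $X$ is drawn from a posterior with a defect space of dimension at most $K$, and take $\Delta$ as in Proposition 8. This design resolves at most $\varepsilon^2n$ ranks outside $\mathcal G$. The query falls into a gap of length at most $A$ at one of these ranks with probability at most $\varepsilon^2A=\varepsilon$. By Proposition 8, the run wins with probability at most $4\varepsilon$.

Now draw $X$ from its own law, and let $h_a(X)$ be the probability of a win given $X$. Perform $S$ runs in succession on the same $X$, with independent queries and coins, each followed by its two extra probes. Whenever the posterior before a run has a defect space of dimension at most $K$, that run wins with conditional probability at most $4\varepsilon$. Lemma 4(b), applied with the queries and coins fixed, therefore gives
$$\mathbb E\big[\mathbf 1_{\mathcal X}\,h_a^S\big]=\mathbb P(X\in\mathcal X\text{ and all runs win})\le(4\varepsilon)^S+\varepsilon^S\le(5\varepsilon)^S .$$
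Summing over the $2^S$ strings and using Jensen's inequality, we obtain
$$\mathbb E\big[\mathbf 1_{\mathcal X}\max_ah_a\big]\le10\varepsilon.$$
So with its true string $a(X)$, the index wins with probability at most $11\varepsilon$.

Finally, (1) gives
$$\mathbb P(R<n,\ G_R>A)\le\frac1{n+1}\sum_r\mathbb E\big[G_r\mathbf 1\{G_r>A\}\big]\le\frac2A=2\varepsilon.\qquad∎$$

*Proof of Theorem 2.* Apply Proposition 3 with $\delta=\varepsilon^3$ to each design in the family, and run the resulting indexes in parallel. Also probe $X_n$, which settles the case $R=n$. The probability that $I$ is correct while this index gives up is at most $14\varepsilon$. Replace $\varepsilon$ by $\varepsilon/14$. ∎

## 5 Lower Bounds from Kolmogorov Widths

For a set of ranks $U\subseteq\{0,\dots,n\}$, the Kolmogorov width of the corresponding keys is
$$d_k(U)=\inf_{\dim V\le k}\ \max_{r\in U}\ \mathrm{dist}(X_r,V).$$
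It measures how well $k$ linear features of the dataset can predict these keys. For $x\ge0$, define the *width function*
$$\sigma(x)=\inf\{d_k(U):k\ge1,\ |U|>kx\}.$$
Thus at most $kx$ keys lie at distance less than $\sigma(x)$ from a given space of dimension at most $k$.

Let $\Phi_\ell:[0,n]\to\mathbb R$ be the piecewise linear function that interpolates $r\mapsto X_r$ at the multiples of $\ell$ and at $n$. Define the *interpolation error*
$$\rho(x)=\max_{\ell\in\mathbb N,\ 1\le\ell\le x}\ \frac1n\sum_r\mathbb E\,|X_r-\Phi_\ell(r)| .$$

For a nondecreasing function $\varphi$, let $\varphi^*(m)$ be the number of applications of $x\mapsto\min\{\varphi(x),x/2\}$ needed to bring $m$ to at most $1$. Note that $\varphi^*(2m)\le\varphi^*(m)+1$. From now on we truncate $\sigma(x)$ and $\rho(x)$ at $x/2$, which changes neither $\sigma^*$ nor $\rho^*$.

**Theorem 10 (Iterated widths).** For every log-concave attribute with uniform queries, and for $m=n/S$,
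$$c\,\sigma^*\!\Big(\frac m{\log2m}\Big)-C\;\le\;T(S)\;\le\;C\rho^*(m)+C .$$

Section 4 loses a factor $\mathrm{poly}(t)$ at every level. The next lemma, proved in Appendix C, lets us absorb these losses. It says that an attribute cannot be rough at many scales.

**Lemma 11.** $\displaystyle\sum_{j\ge0:\ 2^j\le2n}\big(\sigma(2^j)/2^j\big)^2\le33$.

*Proof of the lower bound in Theorem 10.* **Step 1: A design that resolves many ranks.** Take a correct $S$-bit index with expected cost $\bar T$, and stop it after $t=\max\{4,\lceil20\bar T\rceil\}$ probes. The result is an $(S,t,1)$-index that is correct with probability at least $0.95$. By Fact 1,
$$\mathbb P(R<n)\ge\frac n{n+1}\,\mathbb P(X_n\ge n)\ge\frac1{2e}>0.18.$$
So the family in Proposition 9 is nonempty for $\varepsilon=1/100$. We obtain a design that resolves more than $\varepsilon^2n$ ranks, with $K=O(St\log2m)$ and $N=t^{O(1)}$.

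**Step 2: Windows shrink no faster than widths allow.** Put
$$\delta=\frac{\varepsilon^2}{t+1},\qquad M=\frac{2N}\delta,\qquad\ell_{-1}=\frac nK,\qquad\ell_s=\frac16\,\sigma\Big(\frac{\ell_{s-1}}M\Big).$$
We claim that at most $(s+1)\delta n$ ranks have $|J_s(r)|<\ell_s$. This is clear for $s=-1$, and whenever $\ell_s=0$.

For the inductive step, consider the windows of $\mathcal P_{s-1}$ of size at least $\ell_{s-1}$. Their samples and $W$ together span a space of dimension at most
$$K+Nn/\ell_{s-1}\le2Nn/\ell_{s-1}.$$
By the definition of $\sigma$, at most $\delta n$ keys are at distance less than $6\ell_s$ from this space. Every other rank in these windows has $\tau_s(r)\ge6\ell_s$, and hence $|J_s(r)|\ge\ell_s$ by (2). This proves the claim.

More than $\varepsilon^2n$ ranks have $|J_t(r)|\le N$, so the claim forces $\ell_t\le N$.

**Step 3: Counting iterations.** Consider the points greater than $1$ in the orbit of $y_0=m/\log2m$ under $\sigma$. There are $\sigma^*(y_0)$ of them. By monotonicity, each of the $t+1$ intervals $(6\ell_s,\ell_{s-1}/M]$ contains at most one.

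Since $y_0=O(t\,\ell_{-1})$ and $\ell_t\le N$, the rest of $(1,y_0]$ is covered by $O(t)$ intervals whose endpoints have ratio $t^{O(1)}$. Each of these contains $O(1)$ orbit points $y$ with $\sigma(y)\le y/\sqrt t$.

It remains to count orbit points with $\sigma(y)>y/\sqrt t$. If such a point lies in $(2^{j-1},2^j]$, then $\sigma(2^j)/2^j>1/(2\sqrt t)$. Each such dyadic interval contains at most one orbit point, so Lemma 11 bounds their number by $O(t)$. Altogether, $\sigma^*(y_0)=O(t)=O(\bar T+1)$. ∎

The upper bound is proved in Appendix C.

## 6 Tight Bounds for Stationary Gaps

Suppose that the gaps have an even spectral density $\psi$, meaning that
$$\mathrm{Cov}(G_r,G_{r'})=\int_{-\pi}^{\pi}e^{i(r-r')\theta}\psi(\theta)\,d\theta.$$
Call $\psi$ *regular*, with constants $\Lambda\ge1$ and $0\le\gamma<3$, if for all $0<\theta\le\theta'\le\pi$,
$$\psi(\theta)\le\Lambda(\theta'/\theta)^\gamma\,\psi(\theta'),\qquad\text{and}\qquad\psi(\theta')\le\Lambda\psi(\theta)\ \text{ whenever }\theta'\le2\theta .$$
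For $x\ge1$, define
$$w(x)=\Big(\int_{1/x}^\pi\frac{\psi(\theta)}{\theta^2}\,d\theta\Big)^{1/2}.$$

**Theorem 12.** Let $X$ be a log-concave attribute whose gaps have a regular spectral density, and let $m=n/S$. For uniform queries,
$$c\,w^*\!\Big(\frac m{\log2m}\Big)-C\;\le\;T(S)\;\le\;Cw^*(m)+C,$$
where $c$ and $C$ depend only on $\Lambda$ and $\gamma$. The same bounds hold with $\psi=1$ for i.i.d. keys from a known continuous distribution with matched queries.

The proof, in Appendix D, shows that piecewise linear interpolation attains the widths up to a constant factor. The same appendix shows that the following spectra all occur.

**Proposition 13.** Let $\psi$ be regular, with $\sum_{k\ge0}\sqrt{2^{-k}\psi(2^{-k})}<\infty$. For every $n$ there is a log-concave attribute with gaps in $[\frac12,\frac32]$ whose spectral density is within constant factors of $\psi$. These factors do not depend on $n$.

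Every row of Table 1 satisfies this condition. The second column follows by integration. The third follows by iterating $w$, and its order is unchanged when $m$ is replaced by $m/\log2m$.

**Table 1.** Optimal probe counts for $m=n/S\ge16$. Here $\lambda=\log(2\pi/\theta)$ and $0<H,\alpha<1$. Constants may depend on $\psi$, but not on $n$ or $S$.

| Order of $\psi(\theta)$ | Order of $w(m)$ | $1+T(S)$ |
|---|---|---|
| $\theta^2$ | $1$ | $\Theta(1)$ |
| $\theta$ | $\sqrt{\log m}$ | $\Theta(\log^*m)$ |
| $\theta^{1-2H}$ (Hurst exponent $H$) | $m^H$ | $\Theta(\log\log m)$ |
| $\theta^{-1}4^{-\lambda^\alpha}$ | $m\,2^{-(\log m)^\alpha}$ | $\Theta((\log m)^{1-\alpha})$ |
| $\theta^{-1}\lambda^{-4}$ | $m/\log^2m$ | $\Theta(\log m/\log\log m)$ |

Both i.i.d. keys and nonconstant i.i.d. log-concave gaps fall in the third row, with $H=1/2$. The case of i.i.d. keys with $S=1$ recovers the bound of Yao and Yao up to a constant factor.

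## 7 Discussion and Conclusions

The results support the proposal of [6] that widths limit learned indexes. For exponential or binary local search, the bounds in [6] are logarithms of one approximation error. For an unrestricted search on log-concave data, the relevant quantity is the number of times the width function must be composed with itself. Table 1 shows that this number is sensitive to dependence between the gaps, even when all gaps lie in $[\frac12,\frac32]$.

Some assumption beyond second moments is necessary. Take i.i.d. uniform keys, and overwrite very low-order digits of $X_1$ with an accurate description of the whole array. The covariance changes arbitrarily little, yet one probe now answers almost every query.

The results have several limits. The law of the data is known, the queries are uniform, and the upper bounds count only probes. In particular, they do not subsume the bounds of [6] for other query distributions. We have shown that the two sides of Theorem 10 meet only in the cases covered by Theorem 12.

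The main open question is whether the polynomial overhead in Theorem 2 can be reduced to a constant factor in the total number of probes. It would also be useful to learn the design from a single array, without knowing the covariance matrix.

## A Proof of Proposition 3

**Storage.** Store the centered values of an orthonormal basis of $W$, which has at most $\min\{K,n\}$ elements. For $J=\{a,\dots,b\}\in\mathcal P_s$, take the form attaining the distance $\tau_s(a)$, and shift it to have mean $a$. Call the result $\hat X_J$. Then $\mathbb E(\hat X_J-X_a)^2=\tau_s(a)^2$.

The $W$-part of $\hat X_J$ has norm at most $2n+Nn(n+1)\le4Nn^2$. Rounding the stored values to multiples of $1/(4Nn^3)$ therefore changes each $\hat X_J$ by at most $1$. The index gives up if a stored value exceeds $4n/\delta$ in absolute value. By Chebyshev's inequality, this has probability at most $\delta/3$. The stated number of bits follows.

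**Queries.** Put $\beta=243(t+1)/\delta$. The root is *active*. A window $J\in\mathcal P_s$ is active if its parent in $\mathcal P_{s-1}$ is active and either $J$ equals its parent or the rounded predictor passes the test
$$|\hat X_J-q|\le\beta|J|.$$
The tests at level $0$ need no probes. For $1\le s\le t$, round $s$ probes the samples of the active windows of level $s-1$, which determines the active windows of level $s$. Round $t+1$ reads $X_a,\dots,X_{b+1}$ for every active window $\{a,\dots,b\}$ of level $t$ and size at most $N$.

**Few windows are active.** Given $X$, the window $J$ passes its test with probability at most $2\beta|J|/n$. So the expected number of passing windows, over all levels, is at most $2\beta(t+1)$. Every active window coincides, as a set, with the root or a passing window. The index gives up if some level has more than $1+6\beta(t+1)/\delta$ active windows, which has probability at most $\delta/3$. Otherwise each round makes $O(Nt^2/\delta^2)$ probes.

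**The correct window stays active.** Suppose that $J$ differs from its parent, and put
$$\Xi=1+|\hat X_J-X_a|+(X_{b+1}-X_a).$$
By (1) and (2), $\mathbb E\,\Xi^2\le81|J|^2$. If $R\in J$ and $J$ fails its test, then $\Xi>\beta|J|$. Also, $\mathbb P(R\in J\mid X)\le\Xi/n$. The probability that $R\in J$ and $J$ fails is thus at most
$$\frac{\mathbb E\,\Xi^2}{n\beta|J|}\le\frac{81|J|}{n\beta}.$$
The sum over all windows of the $t+1$ levels is at most $\delta/3$.

Outside these three failure events, $J_t(R)$ is active. If $R$ is resolved, the last round certifies it. ∎

## B Proofs from Section 4.2

*Proof of Fact 1(c).* By part (b) and log-concavity, $f\ge\sqrt{f(x)L^{-d}}$ on the ball of radius $1/18$ around $x/2$. This ball has volume at least $(9\sqrt d)^{-d}$. An isotropic log-concave variable $Y$ satisfies $\mathbb P(|Y|>u)\le e^{1-u}$ [15, Lemma 5.7]. Applied in the direction of $x$, this bounds the mass of the ball by $Ce^{-|x|/2}$. Compare the two estimates and square. ∎

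*Proof of Lemma 4.* After an affine change of coordinates, $X$ is isotropic in $\mathbb R^{n'}$ with $n'\le n$, and the keys are affine functions of it. Discard probes that depend affinely on earlier ones, and append probes until exactly $\min\{D,n'\}$ are made. By Gram–Schmidt orthogonalization, the answers are equivalent to $Z_i=\langle u_i,X\rangle$, where the $u_i$ are orthonormal and $u_i$ is determined by $Z_1,\dots,Z_{i-1}$.

Fix $d\ge1$, and write $Z=(Z_1,\dots,Z_d)$. For $z\in\mathbb R^d$, freeze $u_1,\dots,u_d$ at the values they take on the answers $z$. Let $f_z$ be the density of the projection of $X$ on these frozen directions. It is isotropic and log-concave.

The space $\mathbb R^d$ splits into finitely many sets on which the directions are constant. For a subset of one of them, $Z$ lies in the subset exactly when the frozen projection does. Hence $Z$ has density $p(z)=f_z(z)$, and the posterior is obtained by conditioning on the frozen projection.

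**The density of the answers is rarely small.** By Fact 1(c),
$$\mathbb P\big(p(Z)<e^{-b}\big)\le e^{-b/2}\int\sqrt p\;\le\;e^{-b/2}(Cd)^d .$$
For part (b), let $\mathcal X=\{|X|^2\le n/\varepsilon\}$, which has probability at least $1-\varepsilon$. Since $|Z|\le|X|$, the formula for the volume of a ball gives
$$\mathbb P\big(X\in\mathcal X,\ p(Z)<e^{-b}\big)\le e^{-b}\Big(\frac{Cn}{\varepsilon d}\Big)^{d/2}.$$
In either case, some $b\ge D$ of the order claimed for $k$ makes the sum over $d\le D$ at most $\delta$.

**A large density implies a small defect space.** Suppose that $p(z)\ge e^{-b}$, and put $j=\lceil b\rceil$. Let $W$ be spanned by the eigenvectors of the posterior covariance with eigenvalue less than $c_0^2$. This is a defect space, and it contains $u_1,\dots,u_d$.

Suppose that $\dim W\ge d+j$, and choose $j$ orthonormal directions in $W$ orthogonal to the $u_i$. Apply Fact 1(a) to the projection of $X$ on all $d+j$ directions. The posterior density of the $j$ new coordinates is then at most
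$$L^{d+j}e^b\le(eL^2)^j,$$
so their differential entropy is at least $-j\ln(eL^2)$. Each of them has variance less than $c_0^2$, so the same entropy is less than $j\ln(c_0\sqrt{2\pi e})$. This contradicts the choice of $c_0$. Thus $\dim W<d+j=O(b)$. ∎

*Proof of Lemma 5.* Let $Z\in\mathbb R^d$ be a centered orthonormal basis of $V$ under $\nu$, with density $g$. We may assume $1\le d\le B$. Put
$$\lambda=\frac1{d+1},\qquad\xi(z)=\frac{g((1-\lambda)z)}{g(z)}.$$
Then $\mathbb E\,\xi(Z)\le(1-\lambda)^{-d}\le e$. So $\xi(Z)\le e/\delta$ with probability at least $1-\delta$. This event does not involve $Y$.

Now let $\tau=\mathrm{dist}_\nu(Y,V)>0$. Subtract from $Y$ its projection on $V$, center the result, and divide by $\tau$ to obtain $Y'$. The pair $(Y',Z)$ has an isotropic log-concave density $f$. For $|y_0|\le1/9$, Fact 1(a) and (b) give
$$f\big((1-\lambda)y+\lambda y_0,\,(1-\lambda)z\big)\ge f(y,z)^{1-\lambda}f(y_0,0)^\lambda\ge f(y,z)/L^2 .$$
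Integrating over $y_0$ yields $g((1-\lambda)z)\ge2\lambda f(y,z)/(9L^2)$.

Hence the conditional density of $Y'$ given $Z=z$ is at most $CB\,\xi(z)$. Its conditional standard deviation is therefore at least $c/(B\,\xi(z))$, and that of $Y$ is $\tau$ times as large. ∎

*Proof of Lemma 6.* Let $f$ be the density of $Y$, and fix $x$ with $f(x)>0$. Suppose that $f(x+h/2)$ and $f(x-h/2)$ are both at most $f(x)/e$. By log-concavity, every step of length $h/2$ away from $x$ then reduces $f$ by a factor of at least $e$. So $\mathbb P(|Y-x|\ge jh/2)\le e^{-j}$, and
$$\mathbb E(Y-x)^2\le\frac{h^2}4\sum_{j\ge0}(2j+1)e^{-j}<h^2,$$
a contradiction.

Thus $f\ge f(x)/e$ on an interval of length $h/2$ with endpoint $x$. It follows that $f(x)\le(2e/h)\,\mathbb P(|Y-x|\le h)$. Integrate over $|x-y|\le A$. ∎

*Proof of Lemma 7.* Put $d_i=\mathrm{dist}(x_{r_i},V)\le n$. Write
$$\frac{x_{r_i}}{1+d_i}=v_i+u_i,\qquad v_i\in V,\quad u_i\perp V,\quad\|u_i\|\le1.$$
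Among $v_0,\dots,v_N$, choose a basis of their span with maximum volume, breaking ties uniformly at random. By symmetry, position $0$ is chosen with probability at most $k/(N+1)$.

If it is not chosen, Cramer's rule gives $v_0=\sum_i\beta_iv_i$ with at most $k$ terms and $|\beta_i|\le1$. Take $\alpha_i=\beta_i(1+d_0)/(1+d_i)$. The error is
$$(1+d_0)\Big\|u_0-\sum_i\beta_iu_i\Big\|\le(1+d_0)(k+1).\qquad∎$$

## C Proofs from Section 5

*Proof of Lemma 11.* Let $2^p$ be the largest power of two not exceeding $n$. Let $r$ be uniform on $\{0,\dots,2^p-1\}$ and independent of $X$. Let $\Gamma_j$ be the average gap in the aligned block of length $2^j$ containing $r$, and put $a_j^2=\mathbb E(\Gamma_{j-1}-\Gamma_j)^2$. These differences are orthogonal, so $\sum_{j=1}^pa_j^2\le\mathbb E\,\Gamma_0^2\le2$.

On each block of length $2^j$, the function $\Phi_{2^{j-1}}-\Phi_{2^j}$ is a tent of height $2^{j-1}|\Gamma_{j-1}-\Gamma_j|$. Hence the root mean square of $X_r-\Phi_{2^j}(r)$ is at most
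$$b_j=\sum_{i=1}^j2^{i-1}a_i.$$

The interpolation nodes up to $2^p$ span a space of dimension at most $k=2^{p-j}$. By Markov's inequality, more than $2^{p-1}=k2^{j-1}$ keys lie within $2b_j$ of it. Thus $\sigma(2^{j-1})\le2b_j$.

Young's convolution inequality gives $\sum_j(b_j/2^j)^2\le\sum_ja_j^2\le2$. So the terms of the lemma with $j<p$ sum to at most $32$. The two remaining terms are at most $1/4$ each. ∎

*Proof of the upper bound in Theorem 10.* The gaps are almost surely positive, so each $\Phi_\ell$ is invertible. For $q<X_n$ we have $R=\lfloor\Phi_1^{-1}(q)\rfloor$. Computing the area between two graphs in both directions gives
$$\int_0^{X_n}|\Phi_1^{-1}-\Phi_\ell^{-1}|=\int_0^n|\Phi_1-\Phi_\ell|\le\sum_r|X_r-\Phi_\ell(r)| .$$
Also, $|R-\Phi_\ell^{-1}(q)|\le\ell$. Even with $\rho$ truncated, we therefore have
$$\mathbb E\big[\,|R-\Phi_\ell^{-1}(q)|\ \mathbf 1\{q<X_n\}\big]\le1+2\rho(\ell). \tag{6}$$

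Put $\ell_0=\lceil3m\rceil$ and $\ell_{s+1}=\max\{1,\lfloor\rho(\ell_s)\rfloor\}$. For $1\le j\le(n+1)/\ell_0$, store the rank of $j\ell_0$, divided by $\ell_0$ and rounded down. Writing successive differences in unary takes at most $(2n+1)/\ell_0\le S$ bits. The entry for $j=\lfloor q/\ell_0\rfloor$, taken to be zero for $j=0$, gives an estimate of $R$. Its error is at most $\ell_0$ plus the number of keys in $(j\ell_0,q]$, and so has expectation at most $2\ell_0$.

A query first probes $X_n$, and stops if $q\ge X_n$. Otherwise it proceeds in stages. Stage $s$ works on the grid formed by $n$ and the multiples of $\ell_s$. It runs exponential search from the current estimate until two consecutive grid keys bracket $q$. These two keys determine $\Phi_{\ell_s}^{-1}(q)$, which becomes the next estimate. The first stage with $\ell_s=1$ finds $R$.

A stage whose estimate has error $u$ costs $O(1+u/\ell_s)$ probes. By the initial bound and (6), this is $O(1)$ in expectation. There are at most $\rho^*(\ell_0)+1\le\rho^*(m)+3$ stages. ∎

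## D Proofs from Section 6

In this appendix, constants may depend on $\Lambda$ and $\gamma$. For a finitely supported sequence $b$, write $\hat b(\theta)=\sum_jb_je^{ij\theta}$. Then
$$\Big\|\sum_jb_jG_j\Big\|^2=\int_{-\pi}^\pi|\hat b|^2\psi .$$

*Proof of Theorem 12.* We show that, before truncation, $\rho(x)\le Cw(x)$ and $w(x)\le C\sigma(x)$ for $x\ge64$. Every iteration at least halves its argument, so a constant factor costs $O(1)$ extra iterations per step. It follows that $\rho^*\le C(w^*+1)$ and $w^*\le C(\sigma^*+1)$, and Theorem 10 then gives the result.

**Step 1: Interpolation error.** Let $r$ lie between consecutive nodes $u<v$ with $v-u\le x$. Then
$$X_r-\Phi_\ell(r)=\sum_{j=u}^{v-1}b_jG_j,\qquad b_j=\mathbf 1\{j<r\}-\frac{r-u}{v-u}.$$
Extended by zeros, the sequence $b$ has sum zero, entries bounded by $1$, and total variation at most $2$. So the error has mean zero, and $|\hat b(\theta)|\le\min\{x^2|\theta|,\pi/|\theta|\}$. Its variance is at most
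$$2x^4\int_0^{1/x}\theta^2\psi(\theta)\,d\theta+2\pi^2w(x)^2 .$$
Since $\gamma<3$, regularity bounds the first term by
$$Cx\,\psi(1/x)\le C'\int_{1/x}^{2/x}\frac{\psi(\theta)}{\theta^2}\,d\theta\le C'w(x)^2.$$

**Step 2: Widths.** Let $|U|>kx$, and put $\ell=x/8$. Greedy selection gives a subset $U'\subseteq U$ of $4k$ ranks at pairwise distance at least $\ell$. For coefficients $a$ supported on $U'$ and any interval $I$, the Montgomery–Vaughan inequality [16] gives
$$\int_I|\hat a|^2\ge\Big(|I|-\frac{2\pi}\ell\Big)|a|^2 .$$

If $\sum_ua_u=0$, then $\sum_ua_uX_u=\sum_jb_jG_j$ with $b_j=\sum_{u>j}a_u$, and $\hat a=(e^{i\theta}-1)\hat b$. In particular, $|\hat b(\theta)|\ge|\hat a(\theta)|/|\theta|$.

Apply the inequality on every interval $[\pi2^{-i},\pi2^{1-i}]$, $i\ge1$, of length at least $4\pi/\ell$. There is at least one such interval. On each, $\psi(\theta)/\theta^2$ is constant up to bounded factors. Together they cover $[\theta_0,\pi]$ for some $\theta_0\le64\pi/x$. By regularity, the integral of $\psi/\theta^2$ over $[1/x,\theta_0]$ is at most a constant times its integral over $[\theta_0,2\theta_0]$. Therefore
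$$\Big\|\sum_ua_uX_u\Big\|^2\ge c\,w(x)^2|a|^2\qquad\text{whenever }\sum_ua_u=0. \tag{7}$$

Let $V$ have dimension at most $k+1$, which is one more than needed here. Consider the vectors $a$ with $\sum_ua_u=0$ for which $\sum_ua_uX_u$ is orthogonal to $V$. They form a space of dimension at least $4k-(k+2)\ge k$. By (7), the Gram matrix of the components of $(X_u)_{u\in U'}$ orthogonal to $V$ has trace at least $ck\,w(x)^2$. So some $u\in U'$ has $\mathrm{dist}(X_u,V)^2\ge c\,w(x)^2/4$.

**Step 3: I.i.d. keys.** The $n+1$ spacings of uniform keys on $[0,n+1]$ have covariance matrix
$$\frac{n+1}{n+2}\Big(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^{\mathsf T}}{n+1}\Big).$$
Up to an isometry and a bounded factor, the keys are thus partial sums of orthonormal vectors, with one direction projected out. Orthonormal gaps have a constant spectral density. The projection can only decrease the variance in Step 1, and the spare dimension in Step 2 accounts for it there. ∎

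*Proof of Proposition 13.* Take a real, even Schwartz function $\varphi$ whose Fourier transform is supported in $\pi/8\le|\omega|\le3\pi/4$ and equals $1$ on $\pi/4\le|\omega|\le\pi/2$. Let the $\xi_{k,j}$ be independent and uniform on $[-1,1]$. Define
$$G_r=1+\kappa\sum_{k\ge-1}\sqrt{2^{-k}\psi(2^{-k})}\ \sum_{j\in\mathbb Z}\xi_{k,j}\,\varphi(2^{-k}r-j).$$
The inner sums are uniformly bounded. So a small $\kappa>0$, independent of $n$, keeps all gaps in $[\frac12,\frac32]$. The gaps have mean one. Their joint law is a limit of affine images of uniform measures on cubes, and is therefore log-concave.

The function $u\mapsto\varphi(y-u)\varphi(y'-u)$ has Fourier support inside $(-2\pi,2\pi)$. Poisson summation gives
$$\sum_j\varphi(y-j)\varphi(y'-j)=\frac1{2\pi}\int|\hat\varphi(\omega)|^2e^{i\omega(y-y')}\,d\omega .$$
Hence the gaps have spectral density
$$\frac{\kappa^2}{6\pi}\sum_{k\ge-1}\psi(2^{-k})\,|\hat\varphi(2^k\theta)|^2,$$
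where the term $k=-1$ is folded modulo $2\pi$ into $\pi/4\le|\theta|\le\pi$.

At each $0<\theta\le\pi$, only $O(1)$ terms are nonzero, and all of them have $2^{-k}$ comparable to $\theta$. In at least one of them, $\hat\varphi(2^k\theta)=1$. By regularity, the density is within constant factors of $\kappa^2\psi(\theta)$. ∎
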